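# Sharp Adaptive Estimation under Exponential Loss by a Blockwise Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Low and Zhao (2009) proved that in Gaussian white noise a blockwise James-Stein estimator asymptotically attains the minimax mean squared error on every Sobolev ball. We extend their theorem to the exponential risk $(2/nt)\log E\exp\{nt\|\hat f-f\|_2^2/2\}$, $0\le t<1$, which is the mean squared error when $t=0$. We find the exact minimax constant for each $t$. The same estimator attains it on every Sobolev ball, simultaneously for all $t\le 1/2$. For $1/2<t<1$ no estimator attains it on all the balls.

We also find the exact asymptotics of the minimax $(1-\delta)$-quantile of the loss when $\delta\le1/2$ and $\log(1/\delta)=o(n)$. On a ball of smoothness $\alpha$ the estimator attains this quantile for all such $\delta\ge\exp(-\gamma_cN_0)$, where $N_0\asymp n^{1/(2\alpha+1)}$ and $\gamma_c$ is explicit. At $\delta=\exp(-\gamma N_0)$ with $\gamma>\gamma_c$ it loses a factor of at most 2. There it is asymptotically best among the estimators that are sharp in mean squared error on every ellipsoid with nondecreasing weights of order $i^{2\alpha}$.

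**Keywords:** Adaptive estimation; Exponential loss; James-Stein estimator; Large deviations; Minimax quantile; Pinsker constant; Sobolev space; White noise.

**AMS Subject Classification:** Primary: 62G05; Secondary: 62C20, 62G20, 60F10.

## 1 Introduction

The adaptivity of a nonparametric estimator is usually judged by its mean squared error. This says little about rare large errors. In this paper we ask how far into the tail of the loss an estimator can remain sharp-adaptive, and we answer the question for Sobolev balls in the white noise model.

The main theorem of Cai, Low and Zhao (2009) says that a blockwise James-Stein estimator attains the bound of Pinsker (1980) on every Sobolev ball. We regard that theorem as the case $t=0$ of a statement about exponential risks indexed by $t\in[0,1)$. Both the minimax constant and the best linear filter change with $t$, and no one filter is sharp for two values of $t$, even on a known ball. Nevertheless the blockwise estimator, with no retuning, is sharp on all balls for all $t\le1/2$ (Theorem 1). For $1/2<t<1$ no estimator is sharp on all balls (Theorem 2).

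The results can also be expressed through confidence levels. Theorem 3 gives the minimax quantile of the loss when the error probability $\delta\le1/2$ satisfies $\log(1/\delta)=o(n)$. The blockwise estimator attains it down to a critical, exponentially small $\delta$. Theorem 4 gives the quantile of the estimator at smaller $\delta$ on the same exponential scale. It also shows that this quantile cannot be improved by any estimator that is sharp in mean squared error on all monotone ellipsoids of the same smoothness.

There is a simple explanation. Under the least favorable deviation for $R_t$, a standardized observation has some variance $v$ depending on $t$. The best multiplier turns out to be $1-1/v$ for every $t$, and this is the multiplier that the James-Stein rule estimates. The limit $1/2$ comes from blocks without signal. The noise energy in $m$ such coordinates is inflated by a factor $1+\eta$ with probability about $e^{-m\eta^2/4}$, and the rule then incurs a standardized loss of about $m\eta^2$.

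Sharp adaptation in mean squared error began with Efromovich and Pinsker (1984). Cavalier and Tsybakov (2001, 2002) compared blockwise Stein rules with all monotone filters, and Proposition 1 below is an exponential version of that comparison. Zhang (2005) obtained exact adaptation over Besov bodies, and Allard (2025) studied the remainder in Pinsker's theorem. All of these results concern the mean.

Tsybakov (1997) extended Pinsker's bound to general fixed loss functions of the normalized error. Dai, Rigollet, Xia and Zhang (2014) and Bellec (2018) proved sharp oracle inequalities in deviation, with remainders of order $\log(1/\delta)/n$. Such remainders preserve Pinsker's constant when $\log(1/\delta)=o(n^{1/(2\alpha+1)})$, but they do not identify the constant beyond that range. Ma, Verchand and Samworth (2024) developed lower bounds for minimax quantiles at the level of rates. Large deviation minimax criteria appear in Korostelev (1996) and Puhalskii and Spokoiny (1998). To our knowledge, neither the constants found here nor the thresholds for adaptation were known.

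Exponential-quadratic criteria are classical in control (Whittle, 1981). Our lower bounds combine Pinsker's Gaussian priors with a change of the noise distribution. The latter idea occurs in robust least squares estimation (Levy and Nikoukhah, 2004) and in lower bounds for exponential moments (Merhav, 2018).

## 2 The estimator

We observe $dY(x)=f(x)\,dx+n^{-1/2}dW(x)$ on $[0,1]$. In an orthonormal basis this becomes
$$y_i=\theta_i+n^{-1/2}z_i,\qquad z_i\overset{iid}{\sim}N(0,1),\quad i\ge1, \tag{1}$$
and the integrated squared error becomes $\|\hat\theta-\theta\|^2$. Define
$$R_t(\theta,\hat\theta)=\frac{2}{nt}\log E_\theta\exp\Big\{\frac{nt}{2}\|\hat\theta-\theta\|^2\Big\},\qquad 0<t<1, \tag{2}$$
and $R_0(\theta,\hat\theta)=E_\theta\|\hat\theta-\theta\|^2$. By Jensen's inequality $R_t$ is nondecreasing in $t$.

Let $R_t^*(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}R_t(\theta,\hat\theta)$. A sequence of estimators is *sharp under $R_t$ on $\Theta$* if $\sup_\Theta R_t(\theta,\hat\theta)/R_t^*(\Theta)\to1$.

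The estimator $\tilde\theta$ is constructed as follows.

1. Partition $\{1,\dots,I\}$ into consecutive blocks $G_1,\dots,G_K$ of sizes $m_k\ge3$. For some constant $C_0$ we require $n/C_0\le I\le C_0n$, $K\le C_0\log^2n$, $m_1\le C_0\log n$, and
$$\max G_k\le(1+C_0/\log n)\min G_k,\qquad k\ge2. \tag{3}$$

2. For $i\in G_k$ put
$$\tilde\theta_i=\Big(1-\frac{m_k-2}{n\sum_{j\in G_k}y_j^2}\Big)_+y_i .$$

3. For $i>I$ put $\tilde\theta_i=0$.

This includes the estimator of Cai, Low and Zhao (2009), whose blocks end at the points $[(1+1/\log n)^k]$, with the shortest admissible first block.

In the proofs we use the standardized variables $X=\sqrt n\,y$, $\vartheta=\sqrt n\,\theta$ and $\hat\vartheta=\sqrt n\,\hat\theta$. We write $h(u)=u-1-\log u$, and $C$ denotes a constant that may change from line to line.

A *filter* is a finitely supported sequence $\lambda_i\in[0,1]$. It defines the estimator $\lambda y=(\lambda_iy_i)$. A Gaussian integral gives
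$$nR_t(\theta,\lambda y)=\sum_i\{\ell_t(\lambda_i)+b_t(\lambda_i)\vartheta_i^2\}, \tag{4}$$
where
$$\ell_t(\lambda)=-\frac{\log(1-t\lambda^2)}{t},\qquad \ell_0(\lambda)=\lambda^2,\qquad b_t(\lambda)=\frac{(1-\lambda)^2}{1-t\lambda^2}.$$
On $[0,1]$ the function $\ell_t$ is increasing, and $b_t$ decreases strictly from 1 to 0.

## 3 Sharp adaptivity over Sobolev classes

A *Sobolev ball* is a set
$$\Theta(\alpha,B)=\Big\{\theta:\sum_ic_i\theta_i^2\le B\Big\}, \tag{5}$$
where $\alpha,B>0$, the weights $c_i$ are positive and nondecreasing, and $c_i/i^{2\alpha}\to A\in(0,\infty)$. In the trigonometric basis this covers the periodic classes $\{\|f\|_2^2+\|f^{(\alpha)}\|_2^2\le B\}$. Put
$$N_0=(nB/A)^{1/(2\alpha+1)}.$$

The inverse of $b_t$, extended by zero to $u>1$, is
$$g_t(u)=\frac{(1-u)_+}{1+\sqrt{u(1-t+tu)}}. \tag{6}$$
For a function $\varphi$ write $\langle\varphi\rangle_t=\int_0^1\varphi(g_t(x^{2\alpha}))\,dx$. Define
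$$J_t=\langle\ell_t\rangle_t,\qquad \kappa_t=\Big(\frac{2\alpha}{J_t}\Big)^{\frac1{2\alpha+1}},\qquad \Phi(t)=\Big(1+\frac1{2\alpha}\Big)\kappa_tJ_t. \tag{7}$$
These functions are continuous on $[0,1)$. Since $g_0(u)=(1-\sqrt u)_+$, the number $\Phi(0)$ is Pinsker's constant.

**Theorem 1** *For every Sobolev ball $\Theta=\Theta(\alpha,B)$ and every $0\le t<1$,*
$$R_t^*(\Theta)=\Phi(t)\frac{N_0}{n}(1+o(1)). \tag{8}$$
*Moreover, the blockwise James-Stein estimator satisfies*
$$\lim_{n\to\infty}\ \sup_{0\le t\le1/2}\ \frac{\sup_{\theta\in\Theta}R_t(\theta,\tilde\theta)}{R_t^*(\Theta)}=1. \tag{9}$$

The proof needs an upper bound for the James-Stein rule and a lower bound for arbitrary estimators. We begin with a single block.

**Lemma 1** *Let $X\sim N(\vartheta,I_m)$ with $m\ge3$, and let $S(X)=(1-(m-2)/\|X\|^2)_+X$. There is an absolute constant $C$ such that, for all $\vartheta$, $0<t\le1/2$ and $\lambda\in[0,1]$,*
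$$E\,e^{t\|S(X)-\vartheta\|^2/2}\le C\sqrt m\,(2+\|\vartheta\|^2)\,E\,e^{t\|\lambda X-\vartheta\|^2/2}. \tag{10}$$

*Proof:* Denote the two expectations by $F(\vartheta)$ and $F_\lambda(\vartheta)$. We first compare their averages under Gaussian priors.

Let $\pi=N(0,\tau^2I_m)$ and $\nu=\tau^2/(1+\tau^2)$. The posterior is $N(\nu X,\nu I_m)$, so for any action $a$
$$E\big(e^{t\|a-\vartheta\|^2/2}\mid X\big)=(1-t\nu)^{-m/2}\exp\Big\{\frac{t\|a-\nu X\|^2}{2(1-t\nu)}\Big\}.$$
In particular $\int F_\lambda\,d\pi\ge(1-t\nu)^{-m/2}$.

Put $p=m-2$ and $u=(1-\nu)\|X\|^2/p$. Marginally $pu$ is $\chi^2_m$, and the $\chi_m^2$ density has its mode at $p$, with value at most $C/\sqrt m$. Hence the density of $u$ is at most $C\sqrt m\,e^{-ph(u)/2}$.

For $a=S(X)$ the exponent above equals $pH(u)/2$, where
$$H(u)=\frac{t(1-\nu)}{1-t\nu}\,\frac{(u-1)^2}{u}\quad(u\ge1-\nu),\qquad H(u)=\frac{t\nu^2u}{(1-\nu)(1-t\nu)}\quad(u\le1-\nu).$$
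Since $t\le1/2$, we have $t(1-\nu)/(1-t\nu)\le(1-\nu)/(2-\nu)$. There are three cases.

- If $1-\nu\le u\le1$, then $H(u)\le(1-u)^2/(1+u)\le h(u)$. The last step uses $-\log u\ge2(1-u)/(1+u)$.
- If $u<1-\nu$, then $H(u)\le H(1-\nu)\le h(1-\nu)\le h(u)$.
- If $u>1$, then $H(u)\le(u-1)^2/(2u)$, so $h(u)-H(u)\ge(u-u^{-1})/2-\log u$. This lower bound is nonnegative and grows linearly.

Since $p\ge1$, the integral $\int_0^\infty e^{-p(h-H)/2}du$ is bounded by an absolute constant. Therefore
$$\int F\,d\pi\le C\sqrt m\,(1-t\nu)^{-m/2}\le C\sqrt m\int F_\lambda\,d\pi. \tag{11}$$

By (4), $F_\lambda(\vartheta)$ is a constant times $e^{tb_t(\lambda)\|\vartheta\|^2/2}$. So if $\pi_1$ is a centered isotropic Gaussian law, $d\pi_1/F_\lambda$ is a multiple of another such law. Applying (11) to that law gives
$$\int(F/F_\lambda)\,d\pi_1\le C\sqrt m. \tag{12}$$

It remains to pass to a fixed $\vartheta$. Expanding the squares shows that
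$$e^{(1-t)\|\vartheta\|^2/2}F(\vartheta)=\int e^{\langle\vartheta,\,x-tS(x)\rangle}\mu(dx)$$
for a measure $\mu$ that does not depend on $\vartheta$. This function is convex and rotation invariant, so it is nondecreasing in $\|\vartheta\|$. With $U=\|\vartheta\|^2$ it follows that
$$(F/F_\lambda)(\vartheta')\ge e^{-2}(F/F_\lambda)(\vartheta)\qquad\text{when }U\le\|\vartheta'\|^2\le U+2.$$

Take $\pi_1=N(0,m^{-1}(U+2)I_m)$. The shell has probability $P\{m-2m/(U+2)\le\chi_m^2\le m\}$. This is at least $1/(C(U+2))$, because the $\chi^2_m$ density is at least $1/(C\sqrt m)$ on $[m-\sqrt m,m]$. Now (10) follows from (12). ∎

**Proposition 1** *Let $n\ge8$, $\|\theta\|^2\le n$ and $0\le t\le1/2$. For every nonincreasing filter $\lambda$ that vanishes beyond $I$,*
$$R_t(\theta,\tilde\theta)\le\Big(1+\frac C{\log n}\Big)R_t(\theta,\lambda y)+\frac{C\log^4n}{n},$$
*where $C$ depends only on $C_0$.*

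*Proof:* First let $t\ge t_1=1/\log n$. Put $\bar\lambda_i=\lambda_{\min G_k}$ for $i\in G_k$, and $\bar\lambda_i=0$ for $i>I$. The blocks are independent, so Lemma 1 gives
$$nR_t(\theta,\tilde\theta)\le nR_t(\theta,\bar\lambda y)+CK\log n/t .$$
Since $\bar\lambda_i\ge\lambda_i$, we have $b_t(\bar\lambda_i)\le b_t(\lambda_i)$.

Let $\rho=1+C_0/\log n$. By (3), $\bar\lambda_i\le\lambda_{\lceil x/\rho\rceil}$ for $i\notin G_1$ and $x\in(i-1,i]$. Integrating over $x$ gives
$$\sum_i\ell_t(\bar\lambda_i)\le m_1\ell_{1/2}(1)+\rho\sum_i\ell_t(\lambda_i).$$
The claim now follows from (4).

If $t<t_1$, apply this result at $t_1$. Then use $R_t(\theta,\tilde\theta)\le R_{t_1}(\theta,\tilde\theta)$ and
$$R_{t_1}(\theta,\lambda y)\le\frac{R_0(\theta,\lambda y)}{1-t_1}\le\frac{R_t(\theta,\lambda y)}{1-t_1}.\qquad ∎$$

We turn to lower bounds. Let $\mathbb Q$ be a joint law of $(\vartheta,X)$. Let $\mathbb P$ be the law with the same $\vartheta$-marginal under which $X$ follows the model, and put $\Lambda=\log d\mathbb Q/d\mathbb P$. Suppose that on an event $\mathcal E$ we have $\theta\in\Theta$, $\Lambda\le r$ and $\|\hat\vartheta-\vartheta\|^2\ge x$. Then
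$$\sup_{\theta\in\Theta}P_\theta\big(n\|\hat\theta-\theta\|^2\ge x\big)\ge\mathbb P(\mathcal E)\ge e^{-r}\,\mathbb Q(\mathcal E). \tag{13}$$

For $\lambda\in[0,1)$ define
$$w_t(\lambda)=\frac{\lambda}{1-t\lambda},\qquad s_t(\lambda)=w_t(\lambda)+\frac{\lambda^2}{1-\lambda},\qquad e_t(\lambda)=\frac12\Big\{\frac{t\lambda^2}{1-t\lambda}+\log(1-t\lambda^2)\Big\}.$$
Direct calculation gives
$$b_ts_t=\frac{\lambda(1-\lambda)}{1-t\lambda}\le1,\qquad w_t=\ell_t+b_ts_t+\frac{2e_t}{t},\qquad \ell_t'=-s_tb_t', \tag{14}$$
where $2e_t/t$ is read as 0 when $t=0$.

For a filter with all $\lambda_i<1$, let $\mathbb Q_{t,\lambda}$ be the law under which the pairs $(\vartheta_i,X_i)$ are independent, with
$$X_i\sim N\Big(0,\frac1{1-\lambda_i}\Big),\qquad \vartheta_i\mid X_i\sim N\big(\lambda_iX_i,\,w_t(\lambda_i)\big). \tag{15}$$
The law of $X$ does not depend on $t$, a fact we shall use in Section 6. Write $D=\|\hat\vartheta-\lambda X\|^2$.

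**Lemma 2** *Fix $t\in[0,1)$. Let $N=N(n)\to\infty$, and let $\lambda=\lambda(n)$ have $O(N)$ nonzero entries, all less than 1. The following hold under $\mathbb Q=\mathbb Q_{t,\lambda}$ for any sequence of estimators.*

*(i) $\Lambda=\sum e_t(\lambda_i)+o_p(N)$. If $t=0$, then $\mathbb Q=\mathbb P$.*

*(ii) If $0\le a_is_t(\lambda_i)\le C$, then $\sum a_i\vartheta_i^2=\sum a_is_t(\lambda_i)+o_p(N)$.*

*(iii) $\|\vartheta-\lambda X\|^2=\sum w_t(\lambda_i)+o_p(N)$, and $\|\hat\vartheta-\vartheta\|^2\ge\sum w_t(\lambda_i)+D/2-o_p(N)$.*

*(iv) If $\mathbb Q(\theta\in\Theta)\to1$ and $\mathbb Q(D\ge\eta N)\ge1/2$ for a fixed $\eta\ge0$, then*
$$n\sup_{\theta\in\Theta}R_t(\theta,\hat\theta)\ge\sum_i(\ell_t+b_ts_t)(\lambda_i)+\eta N/4-o(N).$$

*Proof:* Under (15), $\vartheta_i\sim N(0,s_t(\lambda_i))$. Given $\vartheta_i$, the observation $X_i$ is normal with mean $(1-t\lambda_i)\vartheta_i/(1-t\lambda_i^2)$ and variance $1/(1-t\lambda_i^2)$. For $t=0$ this is the model itself.

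Coordinate $i$ therefore contributes
$$\tfrac12\{(X_i-\vartheta_i)^2-\zeta_i^2+\log(1-t\lambda_i^2)\}$$
to $\Lambda$, where $\zeta_i$ is standard normal. The contribution is zero when $\lambda_i=0$. The variable $X_i-\vartheta_i$ is centered normal with variance $1-\lambda_i+w_t(\lambda_i)\le1+1/(1-t)$. So the contribution has mean $e_t(\lambda_i)$ and bounded variance. Chebyshev's inequality gives (i), (ii) and the first part of (iii).

The vector $\vartheta-\lambda X$ is independent of $X$, and its coordinates are independent with variances at most $1/(1-t)$. Hence $\langle\vartheta-\lambda X,\lambda X-\hat\vartheta\rangle=\sqrt D\,G$ with $EG^2\le1/(1-t)$. Since $2\sqrt D\,G\ge-D/2-2G^2$, the second part of (iii) follows.

For (iv) with $t>0$, apply (13) with $r=\sum e_t(\lambda_i)+o(N)$ and $x=\sum w_t(\lambda_i)+\eta N/2-o(N)$, on an event of probability at least $1/2-o(1)$. This gives $n\sup_\Theta R_t\ge x-2r/t-O(1)$, and (14) completes the argument. For $t=0$, integrate the inequality in (iii) over the event that $\theta\in\Theta$ and the remainder is small. ∎

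*Proof of Theorem 1:* For $N\asymp N_0$ consider the nonincreasing filter
$$\lambda_i=g_t(a_i),\qquad a_i=\frac{c_i}{AN^{2\alpha}}. \tag{16}$$
It has $O(N)$ nonzero entries. Also $b_t(\lambda_i)\le a_i$, with equality when $\lambda_i>0$. For $\varphi$ continuous on $[0,1]$ with $\varphi(0)=0$, Riemann summation gives $\sum\varphi(\lambda_i)=N\langle\varphi\rangle_t+o(N)$.

By (4), with $N=\kappa_tN_0$,
$$n\sup_{\Theta}R_t(\theta,\lambda y)\le\frac{nB}{AN^{2\alpha}}+NJ_t+o(N)=\Phi(t)N_0+o(N_0). \tag{17}$$

For the lower bound, note that by (14) the derivative of $\ell_t(g_t(x^{2\alpha}))$ is $-2\alpha x^{2\alpha-1}s_t(g_t(x^{2\alpha}))$. Integration by parts gives
$$J_t=2\alpha\langle b_ts_t\rangle_t,\qquad\text{and so}\qquad \Phi(t)=\kappa_t\langle\ell_t+b_ts_t\rangle_t. \tag{18}$$

Now take $N=(1-\varepsilon)\kappa_tN_0$ in (16). By Lemma 2(ii), under $\mathbb Q_{t,\lambda}$,
$$\sum c_i\vartheta_i^2=AN^{2\alpha+1}\{\langle b_ts_t\rangle_t+o_p(1)\}=nB\{(1-\varepsilon)^{2\alpha+1}+o_p(1)\}. \tag{19}$$
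Thus $\theta\in\Theta$ with probability tending to one. Lemma 2(iv) with $\eta=0$, together with (18), gives $nR_t^*(\Theta)\ge(1-\varepsilon)\Phi(t)N_0-o(N_0)$. This proves (8).

For $t\le1/2$, Proposition 1 and (17) show that $n\sup_\Theta R_t(\theta,\tilde\theta)/N_0$ also tends to $\Phi(t)$. Both normalized risks are nondecreasing in $t$, and their limit is continuous and positive. The convergence is therefore uniform on $[0,1/2]$, which gives (9). ∎

The lower bound also constrains the form of a sharp estimator. Suppose $\hat\theta$ is sharp under $R_t$ on $\Theta$, and let $\eta>0$. Then Lemma 2(iv) shows that, for all sufficiently small $\varepsilon$ and $N=(1-\varepsilon)\kappa_tN_0$ in (16),
$$\mathbb Q_{t,\lambda}(D<\eta N)>1/2\qquad\text{for all large }n. \tag{20}$$

**Remark:** No sequence of filters $\lambda'$ is sharp on $\Theta$ for two values of $t$. For a filter, $D=\sum(\lambda_i'-\lambda_i)^2X_i^2$. The mean of a nonnegative Gaussian quadratic form is at most an absolute multiple of its median, so (20) gives $\sum(\lambda'_i-\lambda_i)^2\le C\eta N$. Thus $\lambda'$ must follow the profile $x\mapsto g_t((x/\kappa_t)^{2\alpha})$, with $x=i/N_0$, and these profiles differ for different $t$. In particular, Pinsker's filter is not sharp for any $t>0$, although it uses $\alpha$ and $B$.

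## 4 The limit of adaptivity

The restriction $t\le1/2$ in (9) applies to all estimators.

**Theorem 2** *Let $1/2<t<1$, and let $\alpha'\in(0,1/4)$ be so small that*
$$(1+2\alpha')(1+4\alpha')<2t(1-2\alpha')(1-4\alpha'). \tag{21}$$
*Suppose that $\hat\theta$ is sharp on one ball $\Theta(\alpha',B')$ under $R_{t'}$, for some $t'\in[0,1)$. Then*
$$\liminf_{n\to\infty}\ n^{2\alpha'/(2\alpha'+1)}R_t(0,\hat\theta)>0.$$
*Hence $\hat\theta$ misses the minimax rate under $R_t$ on every ball with $\alpha>\alpha'$. In particular, for $t\in[0,1)$, an estimator that is sharp under $R_t$ on all Sobolev balls exists if and only if $t\le1/2$.*

*Proof:* Use (16) and (20) for the ball $\Theta(\alpha',B')$ and the index $t'$. Put $v_i=1/(1-\lambda_i)$. Let $\mathbb Q$ be the law under which $\vartheta=0$ and the $X_i\sim N(0,v_i)$ are independent. The event in (20) depends only on $X$, so it has $\mathbb Q$-probability greater than $1/2$.

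Under $\mathbb Q$,
$$\Lambda=\tfrac12\sum(\lambda_iX_i^2-\log v_i),\qquad E\Lambda=\tfrac12\sum h(v_i),\qquad E\|\lambda X\|^2=\sum\lambda_i^2v_i. \tag{22}$$
For $u\le1$, (6) gives
$$\frac{1-u}2\le g_{t'}(u)\le\frac{1-u}{1+u}. \tag{23}$$
Thus $v_i\le C(N/i)^{2\alpha'}$ on the support of $\lambda$. Since $\alpha'<1/4$, both $\Lambda$ and $\|\lambda X\|^2$ have variance $O(N)$. It follows that
$$\|\lambda X\|^2=NI_1+o_p(N),\qquad \Lambda=NI_2/2+o_p(N),$$
where $I_1=\langle\lambda^2/(1-\lambda)\rangle_{t'}$ and $I_2=\langle h(1/(1-\lambda))\rangle_{t'}$.

By (23) and the inequality $h(v)\le(v-1)^2/2$ for $v\ge1$,
$$I_1\ge\frac14\int_0^1(1-x^{2\alpha'})^2dx=\frac{2\alpha'^2}{(1+2\alpha')(1+4\alpha')},$$
$$I_2\le\frac18\int_0^1(x^{-2\alpha'}-1)^2dx=\frac{\alpha'^2}{(1-2\alpha')(1-4\alpha')}.$$
So (21) implies $I_1>I_2/t$.

On the event in (20) we have $\|\hat\vartheta\|\ge\|\lambda X\|-\sqrt{\eta N}$. For $\eta<I_1$, inequality (13) with $\Theta=\{0\}$ yields
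$$P_0\Big\{n\|\hat\theta\|^2\ge N(\sqrt{I_1}-\sqrt\eta)^2-o(N)\Big\}\ge e^{-NI_2/2-o(N)}. \tag{24}$$
Therefore
$$nR_t(0,\hat\theta)\ge N\{(\sqrt{I_1}-\sqrt\eta)^2-I_2/t\}-o(N).$$
The expression in braces is positive for small $\eta$, and $N\asymp n^{1/(2\alpha'+1)}$. This proves the first assertion. Every ball contains 0, so the other assertions follow from Theorem 1. ∎

## 5 Quantiles of the loss

Let
$$T_\delta(\theta,\hat\theta)=\inf\{x:P_\theta(\|\hat\theta-\theta\|^2>x)\le\delta\}.$$
For $\gamma\ge0$ define
$$q(\gamma)=\inf_{0<t<1}\Big\{\Phi(t)+\frac{2\gamma}t\Big\},\qquad \tilde q(\gamma)=\inf_{0<t\le1/2}\Big\{\Phi(t)+\frac{2\gamma}t\Big\}.$$
Both functions are continuous and equal $\Phi(0)$ at zero. Also $q(\gamma)\sim2\gamma$ as $\gamma\to\infty$. Replacing $t$ by $t/2$ shows that $\tilde q\le2q$.

Put
$$W(t)=\kappa_t\langle w_t\rangle_t,\qquad \Gamma(t)=\kappa_t\langle e_t\rangle_t,\qquad \gamma_c=\Gamma(1/2).$$
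The function $\Gamma$ is continuous on $[0,1)$, vanishes at 0, and is positive elsewhere. By (14) and (18),
$$W(t)=\Phi(t)+2\Gamma(t)/t,\qquad 0<t<1. \tag{25}$$

**Theorem 3** *Let $\Theta=\Theta(\alpha,B)$. Let $\delta_n\le1/2$ satisfy $\log(1/\delta_n)=o(n)$, and put $\gamma_n=\log(1/\delta_n)/N_0$. Then*
$$\inf_{\hat\theta}\sup_{\theta\in\Theta}T_{\delta_n}(\theta,\hat\theta)=q(\gamma_n)\frac{N_0}n(1+o(1)), \tag{26}$$
$$\sup_{\theta\in\Theta}T_{\delta_n}(\theta,\tilde\theta)\le\tilde q(\gamma_n)\frac{N_0}n(1+o(1)). \tag{27}$$
*For $\gamma\le\gamma_c$ we have $\tilde q(\gamma)=q(\gamma)$. For $\gamma>\gamma_c$ we have $q(\gamma)<\tilde q(\gamma)=\Phi(1/2)+4\gamma$.*

Thus $\tilde\theta$, which does not depend on $\delta$, attains the minimax quantile simultaneously for all $\delta$ between $\exp(-\gamma_cN_0)$ and $1/2$.

*Proof:* By passing to subsequences we may assume $\gamma_n\to\gamma\in[0,\infty]$. Markov's inequality gives
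$$T_\delta\le R_t+\frac{2\log(1/\delta)}{nt}.$$
Together with Theorem 1, this proves (27) and the upper bound in (26). For the lower bound there are three cases.

*Case $\gamma=0$.* Use (16) with $t=0$ and $N=(1-\varepsilon)\kappa_0N_0$. Then $\mathbb Q=\mathbb P$. By (19) and Lemma 2(iii), with probability tending to one we have $\theta\in\Theta$ and $\|\hat\vartheta-\vartheta\|^2\ge(1-2\varepsilon)\Phi(0)N_0$. Since $\delta_n\le1/2$, the bound follows.

*Case $0<\gamma<\infty$.* Choose $t\in(0,1)$ with $\Gamma(t)\le\gamma$, and use (16) with $N=(1-\varepsilon)\kappa_tN_0$. Modify $\mathbb Q_{t,\lambda}$ in the first coordinate only. There let $X_1\sim N(0,1)$ and $\vartheta_1=\pm\sqrt{2r'}$, with an independent fair sign, where
$$r'=(1-\varepsilon)(\gamma-\Gamma(t))N_0 .$$

This coordinate contributes $r'-\vartheta_1X_1=r'+o_p(N_0)$ to $\Lambda$, and $o(n)$ to the sum in (19). Given all the other variables, $(\hat\vartheta_1-\vartheta_1)^2\ge2r'$ with probability at least $1/2$. Apply Lemma 2 to the remaining coordinates. With probability at least $1/2-o(1)$ we then have $\theta\in\Theta$,
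$$\Lambda\le(1-\varepsilon/2)\gamma N_0,\qquad \|\hat\vartheta-\vartheta\|^2\ge(1-2\varepsilon)\{W(t)+2(\gamma-\Gamma(t))\}N_0.$$
The right side of (13) exceeds $\delta_n$ for large $n$. Hence
$$\liminf_{n\to\infty}\frac n{N_0}\inf_{\hat\theta}\sup_\Theta T_{\delta_n}\ge W(t)+2(\gamma-\Gamma(t)). \tag{28}$$

If $\Gamma(t)=\gamma$ for some $t$, the right side is $\Phi(t)+2\gamma/t\ge q(\gamma)$ by (25). Otherwise $\Gamma(t)<\gamma$ for all $t<1$. The right side is then at least $\Phi(t)+2\gamma\ge q(\gamma)-2\gamma(1/t-1)$, and we let $t\uparrow1$.

*Case $\gamma=\infty$.* Use the first coordinate alone, with $r'=(1-\varepsilon)\log(1/\delta_n)$. Both parameter points lie in $\Theta$ for large $n$, because $r'=o(n)$. Inequality (13) gives the lower bound $2r'/n$. This completes the proof of (26).

Taking $\gamma=\Gamma(t)$ in (28) and comparing with the upper bound shows that
$$q(\Gamma(t))=W(t),\qquad 0<t<1.$$
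If $0<\gamma\le\gamma_c$, then $\gamma=\Gamma(t)$ for some $t\le1/2$. So $\tilde q(\gamma)\le W(t)=q(\gamma)$, and the two functions agree.

Now let $\gamma>\gamma_c$. For every $t\le1/2$,
$$\Phi(t)+2\gamma/t\ge q(\gamma_c)+4(\gamma-\gamma_c)=\Phi(1/2)+4\gamma,$$
with equality at $t=1/2$. Finally, by continuity there is $t>1/2$ with $\Gamma(t)<\gamma$. For this $t$ we have $W(t)=q(\Gamma(t))\le\Phi(1/2)+4\Gamma(t)$. Therefore
$$q(\gamma)\le W(t)+2(\gamma-\Gamma(t))/t<\Phi(1/2)+4\gamma.\qquad ∎$$

**Remark:** The factor 2 in $\tilde q\le2q$ cannot be reduced by an estimator that is sharp in mean squared error on all Sobolev balls. For $t'=0$ and $\alpha'<1/4$, the integrals in the proof of Theorem 2 are $I_1=2\alpha'^2/(1-\alpha'^2)$ and $I_2=\alpha'^2/(1-\alpha')$. By (24), at a suitable level with $\log(1/\delta_n)\asymp n^{1/(2\alpha'+1)}$, such an estimator satisfies
$$T_{\delta_n}(0,\hat\theta)\ge\Big(\frac2{1+\alpha'}-o(1)\Big)\frac{2\log(1/\delta_n)}n .$$
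On any smoother ball, the minimax quantile at this level is asymptotic to $2\log(1/\delta_n)/n$. Here $\alpha'$ can be arbitrarily small.

## 6 Other parameter spaces

Let $\mathcal C_\alpha$ be the family of all ellipsoids $\{\sum c_i'\theta_i^2\le B'\}$ with $B'>0$ and nondecreasing weights such that $c_i'/i^{2\alpha}$ is bounded away from zero and infinity. These are balls of one Sobolev space under equivalent norms. They do not depend on $n$.

By the theorem of Pinsker (1980), on each of them a filter $(1-\sqrt{\mu_nc_i'})_+$ is sharp under $R_0$. This filter is nonincreasing and has $O(n^{1/(2\alpha+1)})$ nonzero entries, and its maximal risk is of order $n^{-2\alpha/(2\alpha+1)}$. Proposition 1 therefore shows that $\tilde\theta$ is sharp under $R_0$ throughout $\mathcal C_\alpha$. Among the estimators with this property, it has the smallest possible quantiles.

**Theorem 4** *Suppose that $\hat\theta$ is sharp under $R_0$ on every member of $\mathcal C_\alpha$. Let $\Theta=\Theta(\alpha,B)$, fix $\gamma>0$, and put $\delta_n=\exp(-\gamma N_0)$. Then*
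$$\liminf_{n\to\infty}\frac n{N_0}\sup_{\theta\in\Theta}T_{\delta_n}(\theta,\hat\theta)\ge\tilde q(\gamma).$$
*For $\tilde\theta$ the limit exists and equals $\tilde q(\gamma)$. In particular, $\tilde\theta$ attains the minimax quantile at this level if and only if $\gamma\le\gamma_c$.*

*Proof:* By Theorem 3 we need only prove the lower bound for $\gamma>\gamma_c$. Take a sequence $n_j$ along which the lower limit is attained. We are free to thin this sequence. The subscript $t=1/2$ is omitted from $\kappa$, $w$, $s$, $b$, $e$ and $\langle\cdot\rangle$.

*Step 1: a profile.* Fix $\varepsilon\in(0,1/3)$, and put
$$N=(1-\varepsilon)\kappa N_0,\qquad \xi=4(\gamma-\gamma_c)/\kappa,\qquad \lambda^\circ(x)=g_{1/2}(x^{2\alpha}).$$
For small $\beta>0$ let $M=\xi/\beta^2>1$, and define
$$\psi(x)=\max\{1-x^\alpha,\ \min(\lambda^\circ(x),1-\beta),\ \beta\}\quad(0<x\le M),\qquad \psi(x)=0\quad(x>M).$$

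The function $\psi$ is nonincreasing and equals $1-x^\alpha$ for $x\le x_0=\beta^{1/\alpha}$. Let $x_1<1$ solve $\lambda^\circ(x_1)=\beta$. Since $\lambda^\circ(x)\ge1-x^\alpha$, we have $\psi\le\lambda^\circ$ on $(0,x_1)$ and $\psi=\beta$ on $[x_1,M]$.

*Step 2: an ellipsoid with this profile.* Let $N_j$ be the value of $N$ at $n_j$. Thin the sequence so that $N_{j-1}/N_j\to0$ and the intervals $[x_0N_j,MN_j]$ are disjoint. Put
$$c_i'=N_j^{2\alpha}\{1-\psi(i/N_j)\}^2\qquad\text{for }i\in[x_0N_j,MN_j],$$
and $c_i'=i^{2\alpha}$ for all other $i$. These weights are nondecreasing and of exact order $i^{2\alpha}$.

From now on $n=n_j$, and $\lambda_i=(1-\sqrt{c_i'/N^{2\alpha}})_+$. Apart from $o(N)$ initial indices, $\lambda_i=\psi(i/N)$.

For $\varepsilon'>0$ choose $B'$ so that $nB'=(1+\varepsilon')N^{2\alpha+1}\int\psi(1-\psi)$. This $B'$ does not depend on $n$, so it defines an ellipsoid $\Theta'\in\mathcal C_\alpha$. By (4),
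$$nR_0^*(\Theta')\le n\sup_{\Theta'}R_0(\theta,\lambda y)\le N\int\psi+\varepsilon'N\int\psi(1-\psi)+o(N).$$
By Lemma 2(ii), $\mathbb Q_{0,\lambda}(\theta\in\Theta')\to1$. Moreover $\sum(\ell_0+b_0s_0)(\lambda_i)=\sum\lambda_i=N\int\psi+o(N)$.

The estimator $\hat\theta$ is sharp on $\Theta'$, and $\varepsilon'$ is arbitrary. Lemma 2(iv) therefore shows that, for every $\eta>0$,
$$\mathbb Q_{0,\lambda}(D<\eta N)>1/2\qquad\text{for all large }j. \tag{29}$$

*Step 3: the same data from a signal in $\Theta$.* Define a law $\mathbb Q$ with independent coordinates as follows. For $i<x_1N$ use (15) with $t=1/2$. For $i\ge x_1N$ take $\vartheta_i=0$ and $X_i\sim N(0,1/(1-\lambda_i))$. The law of $X$ is the same as under $\mathbb Q_{0,\lambda}$, so (29) holds under $\mathbb Q$.

Let $a_i=c_i/(AN^{2\alpha})$. For $i<x_1N$ the products $a_is(\lambda_i)$ are bounded, because $a_i\le C(i/N)^{2\alpha}$ and $s(\lambda_i)\le C(N/i)^\alpha$. Since $s$ is increasing and $\psi\le\lambda^\circ$ on $(0,x_1)$, Lemma 2(ii) gives
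$$\sum a_i\vartheta_i^2\le N\langle bs\rangle+o_p(N).$$
As in (19), it follows that $\mathbb Q(\theta\in\Theta)\to1$.

Apply Lemma 2 to the first group of coordinates, and (22) with Chebyshev's inequality to the second. This gives
$$\frac\Lambda N\overset{p}{\to}\int_0^{x_1}e(\psi)\,dx+\frac{M-x_1}2\,h\Big(\frac1{1-\beta}\Big),$$
$$\frac{\|\lambda X-\vartheta\|^2}N\overset{p}{\to}\int_0^{x_1}w(\psi)\,dx+(M-x_1)\frac{\beta^2}{1-\beta}.$$
As $\beta\to0$, the first limit tends to $\langle e\rangle+\xi/4=\gamma/\kappa$. By (25), the second tends to $\langle w\rangle+\xi=\tilde q(\gamma)/\kappa$.

Choose $\beta$ small and then $\eta$ small, and use $\|\hat\vartheta-\vartheta\|\ge\|\lambda X-\vartheta\|-\sqrt D$. With $\mathbb Q$-probability at least $1/2-o(1)$ we then have $\theta\in\Theta$,
$$\Lambda\le(1-\varepsilon/2)\gamma N_0,\qquad \|\hat\vartheta-\vartheta\|^2\ge(1-2\varepsilon)\tilde q(\gamma)N_0.$$
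By (13), the lower limit in the theorem is at least $(1-2\varepsilon)\tilde q(\gamma)$. Let $\varepsilon\to0$. ∎

Theorem 4 uses the whole family $\mathcal C_\alpha$. We do not determine whether an estimator that need only be sharp on the balls (5) can attain the minimax quantile somewhat beyond $\gamma_c$. The threshold in Theorem 2 uses only the balls (5).

## 7 Numerical values

For $\alpha=1$ the constants have closed forms. Substitute $x=(1-\lambda)/\sqrt{1-t\lambda^2}$ and integrate by parts. This gives
$$J_0=\tfrac13,\qquad J_{1/2}=\sqrt2\,\pi-4,\qquad \langle w_{1/2}\rangle_{1/2}=2\sqrt2-2.$$
By (25),
$$\gamma_c=\frac14\Big(\frac2{J_{1/2}}\Big)^{1/3}\Big(2\sqrt2-2-\frac32J_{1/2}\Big)\approx0.068 .$$
Also $\Phi(0)\approx0.909$, $\Phi(1/2)\approx1.098$ and $q(\gamma_c)\approx1.369$.

So for $\alpha=1$ the blockwise estimator attains the minimax quantile until that quantile has risen about 51% above Pinsker's bound. For fixed $\gamma>\gamma_c$, its maximal quantile is asymptotic to $(\Phi(1/2)+4\gamma)N_0/n$.
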